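# A Short Proof of Consistent Estimation for Anchored PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Fijalkow (2020) showed that probabilistic context-free grammars (PCFGs) that are anchored, locally unambiguous and strictly upward monotonic can be recovered from a sample of their strings. We give a short and complete proof of their theorem, for the same class and the same algorithm. The last two conditions turn out to serve a single purpose: they make one elementary inequality an equality in some context, for the productions that are present and for those that are absent respectively. Every parameter is then determined by an attained minimum of ratios of string probabilities, and one application of Chebyshev's inequality shows that such minima are estimated consistently.

## 1 Introduction

This paper gives a simpler proof of the main result of Clark and Fijalkow (2020), henceforth CF. In their setting a learner sees strings drawn from an unknown PCFG, without their derivations. It must recover the grammar itself: the nonterminals up to renaming, the productions exactly, and the parameters to any desired accuracy. This is impossible in general, because different grammars can induce the same distribution on strings. CF give three structural conditions under which the distribution determines the grammar (their Theorem 3.2) and an explicit algorithm converges to it (their Theorem 4.1).

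Their argument goes through a preliminary theorem and nine lemmas. It is phrased in terms of Rényi divergences between context distributions, and it treats lexical and binary productions, and finite and infinite divergences, separately. Several of the lemmas are stated without proof, the convergence of the estimates is referred to Chernoff bounds, and the final proof is a sketch.

The proof here has three lemmas. The first handles every possible production, present or absent, in one statement. The second identifies the nonterminals by comparing finite sets. These two give identifiability (Section 3). The third contains the statistics, and it needs only a variance computation (Section 4). No result of CF is assumed. The only outside tools are the weak law of large numbers, Chebyshev's inequality, and dominated convergence for series. Section 5 says which ideas are inherited from earlier work.

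## 2 Definitions

Let $\Sigma$ be a finite alphabet of terminals. A *context* is a pair $l,r$ of strings in $\Sigma^*$.

### 2.1 Grammars

A context-free grammar (CFG) $G=\langle\Sigma,V,S,P\rangle$ has a finite set $V$ of nonterminals, a start symbol $S\in V$, and a set $P$ of productions. All grammars are in Chomsky normal form (CNF): each production is $A\to d$ with $d\in\Sigma$, or $A\to BC$ with $B,C\in V\setminus\{S\}$.

For $\gamma\in(V\cup\Sigma)^+$, let $\Omega(A,\gamma)$ be the finite set of derivation trees with root $A$ and yield $\gamma$. Leaves may be nonterminals, and $\Omega(A,A)$ consists of the one-node tree. The language $L$ is the set of $w\in\Sigma^+$ with $\Omega(S,w)\neq\emptyset$. All grammars are *trim*, meaning that every symbol occurs in a tree for some $w\in L$.

### 2.2 Weights and Expectations

A weighted CFG (WCFG) $G;\theta$ gives each production a positive weight.¹ A *candidate* is any expression $A\to\alpha$ with $A\in V$ and $\alpha\in\Sigma\cup V^2$. We set $\theta(A\to\alpha)=0$ for candidates outside $P$, so that $\theta$ determines $P$.

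The weight of a tree is the product of the weights of the productions at its internal nodes, and $s(\gamma)$ denotes the total weight of $\Omega(S,\gamma)$. Following CF, a WCFG is *bottom-up* if

$$\sum_{w\in\Sigma^+}s(w)=1\qquad\text{and}\qquad\sum_{l,r}s(lAr)=1\quad\text{for every }A\in V.$$

Then $\mathbb P(w)=s(w)$ is a distribution on strings with support $L$. As in CF, its expected length is assumed finite. Hence for each $v\in\Sigma^+$ the expected number of occurrences of $v$ in a string,

$$\mathbb E(v)=\sum_{l,r}\mathbb P(lvr),$$

is finite.

¹ Positivity is implicit in CF, who identify $L$ with the support of the distribution; a production of weight zero leaves no trace in the data. Likewise, terminals that occur in no string of $L$ must be left out of $\Sigma$, since their estimator is undefined on them.

## 3 Identifiability

An *isomorphism* between CFGs is a renaming of nonterminals that turns one into the other. Two WCFGs are *$\epsilon$-close* if, under some isomorphism, all corresponding weights differ by less than $\epsilon$.

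### 3.1 Structural Conditions

For a terminal $d$, let

$$\pi(d)=\{A\in V: A\to d\in P\},$$

which is nonempty by trimness. We call $d$ an *anchor* of $A$ if $\pi(d)=\{A\}$. The conditions of CF are the following.

**Condition 3.1** (anchored). Every nonterminal has an anchor.

**Condition 3.2** (locally unambiguous). For every $A\to\alpha\in P$ there is a string $lur\in L$ with two properties. The trees in $\Omega(S,lur)$ are exactly those obtained by grafting a tree of $\Omega(A,u)$ onto the leaf $A$ of a tree of $\Omega(S,lAr)$. Moreover, every tree of $\Omega(A,u)$ uses $A\to\alpha$ at its root.

**Condition 3.3** (strictly upward monotonic). Adding to $P$ any new CNF production over $V$ and $\Sigma$ enlarges the language.

Let $\mathfrak W_{\mathrm A}$ be the class of bottom-up WCFGs that satisfy all three, and fix $G;\theta\in\mathfrak W_{\mathrm A}$.

### 3.2 Sentential Forms

Choose any anchor $\bar A$ for each nonterminal $A$. For $\gamma\in(V\cup\Sigma)^*$, let $\bar\gamma$ be the terminal string obtained by replacing each nonterminal by its chosen anchor. Let $t(\gamma)>0$ be the product of $\theta(A\to\bar A)$ over the occurrences replaced.

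A leaf labeled $\bar A$ is always the only child of a node labeled $A$. So attaching anchors beneath the nonterminal leaves is a bijection from $\Omega(S,\gamma)$ to $\Omega(S,\bar\gamma)$, and

$$\mathbb P(\bar\gamma)=t(\gamma)\,s(\gamma).\tag{1}$$

Taking $\gamma=lAr$ and summing over contexts gives $t(A)=\mathbb E(\bar A)$.

Next, for every candidate and every context,

$$s(l\alpha r)\ \ge\ \theta(A\to\alpha)\,s(lAr).\tag{2}$$

Indeed, if $A\to\alpha\in P$, expanding the leaf $A$ injects $\Omega(S,lAr)$ into $\Omega(S,l\alpha r)$ and multiplies weights by $\theta(A\to\alpha)$. Otherwise the right-hand side is zero.

### 3.3 Witnesses

Call a context $l,r$ a *witness* for $A\to\alpha$ if $s(lAr)>0$ and (2) is an equality. The next lemma is our only use of Conditions 3.2 and 3.3.

**Lemma 3.1.** *Every candidate has a witness.*

*Proof.* Suppose $A\to\alpha\in P$, and take $l,u,r$ from Condition 3.2. Then $s(lAr)>0$, and we must show that the injection above is onto. If $\alpha$ is a terminal, then $u=\alpha$ and this is what the condition says. If $\alpha=BC$, fix a tree in $\Omega(A,u)$. Given $\tau\in\Omega(S,lBCr)$, graft the two immediate subtrees of the fixed tree onto the leaves $B$ and $C$. The result is a tree for $lur$, so it has a node that spans $u$ and uses $A\to BC$. Each graft spans only part of $u$, so this is an internal node of $\tau$ with just the leaves $B,C$ beneath it. In CNF these leaves must be its children, as required.

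Suppose $A\to\alpha\notin P$. If $\alpha$ contains $S$, then $s(l\alpha r)$ is always zero, and any context with $s(lAr)>0$ will do. Otherwise add $A\to\alpha$ to the grammar. By Condition 3.3 there is now a derivation $S\Rightarrow\cdots\Rightarrow w$ of a terminal string $w\notin L$. Apply the bar to each of its sentential forms. The resulting sequence begins with $\bar S\in L$ and ends with $w\notin L$, so some step leaves $L$. If that step uses $X\to\beta$, we have a context with $l\bar Xr\in L$ and $l\bar\beta r\notin L$. By (1), in the original grammar,

$$s(lXr)>0=s(l\beta r).$$

By (2), $X\to\beta$ is not in $P$. It is therefore $A\to\alpha$, and $l,r$ is a witness. □

For $a\in\Sigma$ and $v\in\Sigma^+$, define

$$\kappa(a,v)=\inf_{l,r\,:\,\mathbb P(lar)>0}\frac{\mathbb P(lvr)}{\mathbb P(lar)}.$$

By (1) and (2), every ratio in the definition of $\kappa(\bar A,\bar\alpha)$ is at least $\theta(A\to\alpha)\,t(\alpha)/t(A)$, with equality at a witness. So *this infimum is attained*. Writing $a,b,c$ for $\bar A,\bar B,\bar C$, we have, for all candidates,

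$$\theta(A\to d)=\mathbb E(a)\,\kappa(a,d),\qquad\theta(A\to BC)=\frac{\mathbb E(a)\,\kappa(a,bc)}{\mathbb E(b)\,\mathbb E(c)}.\tag{3}$$

### 3.4 Finding the Anchors

Two facts about terminals $d,e$ follow.

**(K1)** If $d$ is an anchor and $\pi(d)\subseteq\pi(e)$, then $\kappa(d,e)$ is positive and attained. This is (3), with $d$ among the chosen anchors.

**(K2)** If $\pi(d)\not\subseteq\pi(e)$, then $\kappa(d,e)$ is zero and attained. To see this, take $A\in\pi(d)\setminus\pi(e)$ and a witness $l,r$ for $A\to e$. Then $\mathbb P(ler)=0$, whereas $\mathbb P(ldr)>0$ by (2).

Given any relation $\preceq$ on $\Sigma$, call $a$ *minimal* if, for all $b$, $b\preceq a$ implies $a\preceq b$.

**Lemma 3.2.** *Suppose that $d\preceq e$ implies $\pi(d)\subseteq\pi(e)$, and that the converse holds whenever $d$ is an anchor. Then the minimal terminals are exactly the anchors, and two anchors are related if and only if they anchor the same nonterminal.*

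*Proof.* If $a$ is an anchor and $b\preceq a$, then $\pi(b)$ is a nonempty subset of the singleton $\pi(a)$. The two sets are equal, so $a\preceq b$. If $a$ is minimal, take an anchor $b$ of some $A\in\pi(a)$. Then $b\preceq a$, hence $a\preceq b$, and hence $\pi(a)=\{A\}$. The last claim holds because inclusion between singletons is equality. □

### 3.5 Identifiability of the Class

**Theorem 3.1** (CF, Theorem 3.2). *If two members of $\mathfrak W_{\mathrm A}$ define the same distribution on strings, there is exactly one isomorphism between their CFGs, and it preserves weights.*

*Proof.* The relation $\kappa(d,e)>0$ depends only on $\mathbb P$, and by (K1) and (K2) it satisfies the hypothesis of Lemma 3.2 in each grammar. So the two grammars have the same anchors, grouped into the same classes. Choose one anchor from each class, and match the nonterminals that it anchors. No other matching can be an isomorphism. The start symbols correspond, since $\bar S$ is the only chosen anchor that belongs to $L$. By (3) all candidates have the same weights, and so the productions agree too. □

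## 4 Naive Estimators

Draw $N$ strings independently from $\mathbb P$. Let $n(w)$ be the number of them equal to $w$, and let $\hat{\mathbb E}(v)=\frac1N\sum_{l,r}n(lvr)$. By the law of large numbers, $\hat{\mathbb E}(v)\to\mathbb E(v)$ in probability. We say that an event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$. Define

$$\hat\kappa(a,v)=\min_{l,r\,:\,n(lar)>\sqrt N}\frac{n(lvr)}{n(lar)}.$$

Each individual ratio converges. The difficulty is that the minimum ranges over more and more contexts, any one of which could pull it down. The threshold $\sqrt N$ lets us bound this risk by a summable quantity that does not depend on $N$.

**Lemma 4.1.** *If the infimum $\kappa=\kappa(a,v)$ is attained, then $\hat\kappa(a,v)\to\kappa$ in probability. If in addition $\kappa=0$, then $\hat\kappa(a,v)=0$ w.h.p.*

*Proof.* Fix $\epsilon>0$. Only contexts with $\mathbb P(lar)>0$ can enter the minimum. For each of these, the law of large numbers shows that $n(lar)>\sqrt N$ w.h.p. and that, in probability,

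$$\frac{n(lvr)}{n(lar)}\ \longrightarrow\ \frac{\mathbb P(lvr)}{\mathbb P(lar)}\ \ge\ \kappa.\tag{4}$$

Applying this to a context that attains $\kappa$, we see that w.h.p. $\hat\kappa$ is defined and less than $\kappa+\epsilon$. If $\kappa=0$, that context has $n(lvr)=0$ almost surely, so $\hat\kappa=0$ w.h.p.

For the lower bound, let $q_N(l,r)$ be the probability that

$$n(lar)>\sqrt N\qquad\text{and}\qquad n(lvr)<(\kappa-\epsilon)\,n(lar).$$

By (4), $q_N(l,r)\to0$. This event also forces $D=\kappa\,n(lar)-n(lvr)$ to exceed $\epsilon\sqrt N$. Now $D$ is a sum of $N$ independent copies of $\kappa\mathbf 1[w=lar]-\mathbf 1[w=lvr]$, whose mean is at most $0$ and whose second moment is at most $\kappa^2\mathbb P(lar)+\mathbb P(lvr)$. By Chebyshev's inequality,

$$q_N(l,r)\ \le\ \frac{\operatorname{Var}D}{\epsilon^2N}\ \le\ \frac{\kappa^2\,\mathbb P(lar)+\mathbb P(lvr)}{\epsilon^2}.$$

Summed over contexts, the right-hand side is at most $(\kappa^2\mathbb E(a)+\mathbb E(v))/\epsilon^2<\infty$. Dominated convergence now gives

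$$\Pr(\hat\kappa<\kappa-\epsilon)\ \le\ \sum_{l,r}q_N(l,r)\ \longrightarrow\ 0.\qquad\square$$

### 4.1 The Algorithm

CF state their algorithm in terms of

$$\hat\rho_N(a\to v)=\log\frac{\hat{\mathbb E}(v)}{\hat{\mathbb E}(a)\,\hat\kappa(a,v)},$$

which is taken to be infinite when $\hat\kappa(a,v)=0$. They use it only in the test $\hat\rho_N(a\to v)<\infty$, which says that $\hat\kappa(a,v)>0$, and in the product $e^{-\hat\rho_N(a\to v)}\hat{\mathbb E}(v)$, which equals $\hat{\mathbb E}(a)\hat\kappa(a,v)$. The following is therefore their algorithm, changed only in notation.

**Algorithm A.**

1. Write $d\preceq e$ if $\hat\kappa(d,e)>0$, and let $\Gamma$ be the set of minimal terminals.
2. Partition $\Gamma$ by the relation "$a\preceq b$ and $b\preceq a$". Let $\Delta$ consist of the most frequent terminal of each class, and create a nonterminal $[[a]]$ for each $a\in\Delta$.
3. Take as start symbol the $[[a]]$ with the largest $n(a)$.
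4. For $a,b,c\in\Delta$ and $d\in\Sigma$, set
$$\hat\theta([[a]]\to d)=\hat{\mathbb E}(a)\,\hat\kappa(a,d),\qquad\hat\theta([[a]]\to[[b]][[c]])=\frac{\hat{\mathbb E}(a)\,\hat\kappa(a,bc)}{\hat{\mathbb E}(b)\,\hat{\mathbb E}(c)},$$
and return the WCFG whose productions are those of positive weight.

Ties may be broken in any way, and the output may be arbitrary on samples for which a step is undefined.

**Theorem 4.1** (CF, Theorem 4.1). *Let $G;\theta\in\mathfrak W_{\mathrm A}$ and $\epsilon,\delta>0$. For all sufficiently large $N$, the output of Algorithm A is $\epsilon$-close to $G;\theta$ with probability at least $1-\delta$.*

*Proof.* There are finitely many pairs $(a,v)$ with $|v|\le2$. Every terminal occurs in a string of positive probability, so w.h.p. $\hat\kappa$ is defined on all these pairs. By Lemma 4.1, w.h.p. we also have $\hat\kappa>0\iff\kappa>0$ on all those for which $\kappa$ is attained.

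By (K1) and (K2), Lemma 3.2 then applies to the relation in Step 1, so $\Delta$ consists of exactly one anchor for each nonterminal. Step 3 is correct w.h.p., because every anchor of $S$ has positive probability as a whole string and no other anchor does.

Step 4 is formula (3) for the anchors $\Delta$, with estimates in place of the true values. The infima in (3) are attained, so exactly the right productions receive positive weight. The estimates converge in probability and the denominators have positive limits, so w.h.p. every weight is within $\epsilon$ of its target. This holds simultaneously for the finitely many possible choices of anchors, and so the dependence of $\Delta$ on the sample is harmless. □

### 4.2 PCFG Parameters

CF also outline a version whose output is a PCFG. Let $\mathfrak P_{\mathrm A}$ be the class of PCFGs $G;p$ that satisfy Conditions 3.1–3.3, have finite expected length, and are tight (the complete trees rooted at each nonterminal have total probability 1).

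In such a PCFG, $O(A)=\sum_{l,r}s(lAr)$ is the expected number of nodes labeled $A$, which is positive and finite, and $O(S)=1$. The expected number of uses of $A\to\alpha$ is $O(A)\,p(A\to\alpha)$, so normalizing these expected counts recovers $p$. Put

$$\theta(A\to d)=O(A)\,p(A\to d),\qquad\theta(A\to BC)=\frac{O(A)\,p(A\to BC)}{O(B)\,O(C)}.$$

For trees rooted at $S$, this change preserves the weight when the yield is terminal and divides it by $O(A)$ when the yield is $lAr$. So $G;\theta$ lies in $\mathfrak W_{\mathrm A}$ and has the same distribution on trees as $G;p$. In particular, Theorem 3.1 carries over to $\mathfrak P_{\mathrm A}$.

Algorithm B of CF runs Algorithm A and then one inside–outside iteration. That is, it computes the expected count of each production under $\hat\theta$ given each sample string, averages over the sample, and normalizes for each left-hand side.

**Corollary 4.1.** *For every $G;p\in\mathfrak P_{\mathrm A}$ and $\epsilon>0$, the output of Algorithm B is $\epsilon$-close to $G;p$ w.h.p.*

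*Proof.* By Theorem 4.1, w.h.p. we may identify the learned CFG with $G$, and $\hat\theta\to\theta$ in probability. Fix a production, and let $g_\vartheta(w)$ be its expected count given $w\in L$ under positive weights $\vartheta$. This is continuous in $\vartheta$ and lies in $[0,2|w|]$. Hence $F(\vartheta)=\sum_{w\in L}\mathbb P(w)g_\vartheta(w)$ is continuous, and $F(\hat\theta)$ converges in probability to the true expected count $F(\theta)$.

The sample average differs from $F(\hat\theta)$ by at most $\sum_w2|w|\,|n(w)/N-\mathbb P(w)|$. The mean of each term tends to zero and is at most $4|w|\mathbb P(w)$, so the mean of the sum tends to zero by dominated convergence. Thus all the averaged counts converge in probability to the true ones, and their normalizations converge to $p$. □

## 5 Discussion and Conclusion

The closest earlier work is CF itself. The grammar class, the bottom-up parameterization, the algorithms and the theorems are theirs, and they take the anchoring terminology from Stratos et al. (2016). Inequality (2) and special cases of (1) appear in the proof of their Theorem 3.1. Formula (3) restates their Lemmas 3.1 and 3.4, and the grafting half of our Lemma 3.1 fills out their argument for the former. Selecting anchors by minimality is their idea, as is the use of dominated convergence for Algorithm B.

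The simplification comes from three changes. First, Equation (1) is applied to arbitrary sentential forms, so an absent production is exposed by finding the step at which a derivation leaves the language. This is a variant of the substitution induction familiar from distributional learning (Clark and Eyraud, 2007; Clark and Yoshinaka, 2016), and it puts absent and present productions on the same footing. Second, Lemma 3.2 serves for both the true and the empirical relation, so identifiability needs no separate comparison of weakly equivalent grammars. Third, the four convergence lemmas of CF become one. Because Lemma 4.1 bounds the linear statistic $\kappa\,n(lar)-n(lvr)$, it needs no exponential tail bound, no count of the frequent contexts, and no uniform control of the relative errors of individual counts.

When $\mathbb E(v)>0$, the quantity $\kappa(a,v)\mathbb E(a)/\mathbb E(v)$ is the largest proportion of the context distribution of $a$ contained in that of $v$. Such proportions are studied in mixture proportion estimation (Blanchard et al., 2010, 2016), where their expression as an infimum of ratios, and a different consistent estimator, are known. The letter $\kappa$ is borrowed from that literature.

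The approach of CF has since been extended to tree adjoining grammars, to grammars outside Chomsky normal form, and to multiple context-free grammars (Clark, 2021a,b,c). We have not examined the proofs in those extensions, and we know of no earlier simplification of the original theorem. Lemma 4.1 makes no use of the grammar, so it applies to any distribution on strings of finite expected length. Like the original theorem, it is asymptotic and gives no explicit sample size.
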